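\documentclass[onecolumn,amsmath,amssymb,prl,aps]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\Net}{\mathcal N}
\newcommand{\Oo}{\mathcal O}
\newcommand{\I}{\mathcal I}
\newcommand{\Cur}{\mathcal J}
\newcommand{\Dir}{\mathcal D}
\newcommand{\Ev}{\mathcal E}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ex}[1]{\langle #1\rangle}

\begin{document}
\title{Depth Requirements of Quantum Ground States in Convolutional Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep convolutional networks can carry volume-law entanglement, but this capacity does not tell how deep a network must be to describe a given ground state. We address this question for two central classes of two-dimensional states. For $N$ sites and a receptive field of side $\ell$, we prove that approximating any gapped ground state with non-zero Hall conductance requires $\exp\Omega(N/\ell^2)$ channels. The bound covers interacting systems and arbitrary weights and non-linearities, and it persists when the phases of all amplitudes are supplied for free. For an explicit Chern insulator we match the exponent up to logarithmic factors, and show that pooling reduces the number of parameters to a power of $\log N$. For the spin-$1/2$ square-lattice Heisenberg antiferromagnet we prove that, below a channel number of the same form and in every product basis, the variational energy per site is too high by $\Omega(\ell^{-3})$. Depth therefore has an exponential advantage over width already for a physical area-law state, and it limits the attainable accuracy on a standard benchmark.
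\end{abstract}
\maketitle

\emph{Introduction.--}
A variational wave function is useful when its structure fits the states that occur in nature. For Tensor Networks (TNs), the fit is explained by the area law of entanglement~\cite{eisert}. Neural-network wave functions~\cite{carleo}, and deep convolutional ones in particular~\cite{choo,naqs,chen}, now give some of the most accurate variational energies in two dimensions (2D). It is much less clear which properties of a ground state call for their depth.

Levine, Sharir, Cohen and Shashua~\cite{levine} approached this question through entanglement capacity. They showed that $L$ overlapping convolutional layers with $K\times K$ kernels support entanglement $\Omega(\min\{\alpha^2,LK\alpha\})$ in an $\alpha\times\alpha$ region. Depth of order $\sqrt N$ thus allows a volume law, with polynomially fewer parameters than a restricted Boltzmann machine (RBM). By this measure, constant depth is enough for an area-law state, and pooling, for which their bound is weaker, is a disadvantage.

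Other work has shown that deep networks can simulate efficiently contractible TNs~\cite{ntc}, and has bounded the power of networks with few non-linearities, controlled weights or limited recurrent memory~\cite{paul,wang,lu}. Exponential benefits of depth are known for functions generated by generic deep networks~\cite{cohen} and, under a complexity assumption, for Boltzmann machines~\cite{gao}. Closest to our approach, Yang \emph{et al.}~\cite{yang} identified conditional correlations as a key quantity and proved that their rapid decay suffices for a shallow representation. Cheng \emph{et al.}~\cite{cheng} found slowly decaying measurement-induced entanglement in a Chern insulator. Laughlin states are known to have exact long-range RBM representations~\cite{glasser,clark}, and limitations of finite receptive fields have been noted for particular model wave functions~\cite{sbs,qft}. To our knowledge, these works give no depth--width trade-off that holds throughout a phase of matter, and no lower bound in depth on the energy error of an interacting model.

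In this letter we prove both. Every gapped state with a Hall conductance requires either a receptive field almost as large as the system or super-polynomially many channels (Theorem~\ref{thm:hall}). The trade-off is sharp up to logarithms in the exponent, and pooling evades it (Theorem~\ref{thm:upper} and Corollary~\ref{cor}). For the Heisenberg antiferromagnet, the energy error at fixed kernel size cannot fall faster than the inverse cube of the depth (Theorem~\ref{thm:heis}).

\emph{Conditional entanglement in convolutional networks.--}
We work on an $n\times n$ torus with $N=n^2$ sites, and measure distances $|x-y|$ in the maximum norm. The input $s=(s_x)$ labels a product basis. A convolutional layer maps a feature map $\mathbf h$ to
\begin{equation}\label{eq:layer}
\mathbf h'_x=\bigodot_u W^{(u)}\mathbf h_{x+u}
\qquad\text{or}\qquad
\mathbf h'_x=\mathrm{ReLU}\Big(\sum_u W^{(u)}\mathbf h_{x+u}+\text{bias}\Big),
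\end{equation}
where $u$ runs over a $K\times K$ window and $\odot$ is the element-wise product. The first rule defines a Convolutional Arithmetic Circuit (CAC)~\cite{levine,cohen}, and the second a common convolutional neural network (CNN). A pooling layer has the same form, with a $2\times2$ window and stride $2$.

After $L$ layers of stride one, each unit sees a square of side $\ell=L(K-1)+1$, its \emph{receptive field}. A CAC then multiplies each of its $r$ final channels over all positions and outputs a linear combination of the products. A CNN that sums complex features over positions and exponentiates them does the same. In both cases
\begin{equation}\label{eq:net}
\phi(s)=\sum_{\nu=1}^{r}\prod_x f_{x,\nu}(s),
\end{equation}
where $f_{x,\nu}$ depends only on the spins in an $\ell\times\ell$ square. Let $\Net(\ell,r)$ be the set of normalized states of this form with \emph{arbitrary} complex functions $f_{x,\nu}$. No restriction is placed on hidden widths, weights, non-linearities or weight sharing. Short-range RBMs and autoregressive CNNs have $r=1$. Symmetrizing over a group of lattice symmetries multiplies $r$ by at most the order of the group.

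Partition the sites into $\sA,\sB,\sC$, with $\sA$ and $\sC$ at distance at least $\ell$, and write $s=(\va,\vb,\vc)$. No receptive field meets both $\sA$ and $\sC$. Once $\vb$ is fixed, each term of Eq.~\eqref{eq:net} therefore factorizes, and
\begin{equation}\label{eq:rank}
\operatorname{rank}\big[\phi(\va,\vb,\vc)\big]_{\va,\vc}\le r\qquad\text{for every }\vb .
\end{equation}
Overlapping kernels gain their entanglement by re-using inputs~\cite{levine}. Eq.~\eqref{eq:rank} says that measuring the buffer $\sB$ removes all but $\log r$ of it, however long the boundary is.

Our lower bounds use only Eq.~\eqref{eq:rank}. They therefore also cover an arbitrary non-linear head applied to $D$ sum-pooled features of $\beta$ bits each. In that case a row of the matrix depends on $\va$ only through $D$ partial sums, so that $\log r=O(D(\beta+\log N))$.

\emph{Depth in quantum Hall states.--}
Let each site carry finitely many spin or fermion states, and a charge $q_x$ that is diagonal in the input basis, with $\|q_x\|\le C_0$. For fermions, basis states have definite parity and all observables below are even. Let $H=\sum_xh_x$ with $h_x=\sum_{R\ge0}h_{x,R}$. Each $h_{x,R}$ is Hermitian, conserves the total charge, acts within distance $R$ of $x$, and has norm at most $C_0e^{-R/\xi}$. We call a unit vector $\psi$, with expectations $\ex{\cdot}$, a \emph{gapped Hall state} if the following hold.

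(i) It lies in the range of a low-energy spectral projector $P$ of $H$, separated from the rest of the spectrum by a gap $\gamma>0$.

(ii) We have $\|Pq_xP-\ex{q_x}P\|\le N^{-4}$. Moreover, for operators $O,O'$ with supports $S,S'$, where $S$ fits in a square of side $n/2$,
\[
|\ex{OO'}-\ex O\ex{O'}|\le C_0|S||S'|\,\|O\|\|O'\|\,e^{-\mathrm{dist}(S,S')/\xi}.
\]

(iii) Its Kubo Hall conductance, recalled in Eq.~\eqref{eq:kubo}, obeys $|\sigma|\ge\sigma_0>0$.

For a unique ground state, (ii) follows from (i), after enlarging $C_0$ and $\xi$~\cite{hk}. We list it in order to include the topologically degenerate ground states of fractional phases. Translation invariance is not assumed.

\begin{theorem}\label{thm:hall}(Proof in Supplemental Material)\\
There are $c,C>0$, depending only on $C_0,\xi,\gamma,\sigma_0$, such that every gapped Hall state $\psi$ and every $\phi\in\Net(\ell,r)$ obey
\[
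|\ex{\phi|\psi}|^2\le\Big(\sum_s|\phi(s)|\,|\psi(s)|\Big)^2\le C\,r\,e^{-cN/\ell^2}+Ce^{-c\ell}.
\]
\end{theorem}

The class $\Net(\ell,r)$ grows with $\ell$, so the last term can be made small by enlarging $\ell$ to a constant. Any fixed fidelity thus requires $\log r\ge c'N/\ell^2-C'$. A stride-one network of polynomial size needs $LK=\Omega(\sqrt{N/\log N})$, almost the value that gives a volume law. Since only the moduli of the amplitudes enter, neither a separate phase network nor a different ordering of the fermions can help.

The mechanism is that the two components of the dipole moment of a Hall fluid act as conjugate variables. Consider a square of radius $\rho$, surrounded by a buffer of width $\ell\ll\rho$. One component is sharply correlated with the surroundings, and measuring the buffer does not spoil this correlation. By the uncertainty principle, the buffer cannot reveal the other component. The buffer and the exterior together do reveal it, because a gapped fluid has small long-wavelength charge fluctuations. The interior and exterior therefore share information that bypasses the buffer, and the system contains $\Omega(N/\ell^2)$ such squares. The argument is a many-body, conditional form of the variance criteria for Einstein--Podolsky--Rosen correlations~\cite{reid,duan}. A related bound on unconditioned charge fluctuations appears in Ref.~\cite{onishi}.

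To show that the bound is sharp, we use lattice Laughlin states. Let $n\ge4$ be a power of two and $s_x\in\{0,1\}$, and put $z_x=(x_1+ix_2)/n$ for $x\in\{0,\dots,n-1\}^2$. Let $\vartheta$ be the odd Jacobi theta function with zeros at $\mathbb Z+i\mathbb Z$. Order the sites so that every dyadic square is an interval. Following Ref.~\cite{hr}, define for integer $m\ge1$
\begin{equation}\label{eq:laughlin}
\Psi_m(s)\propto\ind\Big[\sum_xs_x=\frac N2\Big]\,
\bigg[\vartheta\Big(\sum_xs_xz_x\Big)\prod_{x<y}\vartheta(z_x-z_y)^{s_xs_y}\prod_xe^{-\pi s_xx_2^2/2}\bigg]^m .
\end{equation}
We verify in the Supplemental Material that $\Psi_1$ is a free-fermion Chern insulator, to which Theorem~\ref{thm:hall} applies. Up to single-site signs, $\Psi_2$ is a Kalmeyer--Laughlin chiral spin liquid~\cite{kl}. In the constructions below, weights are shared between positions and the input at $x$ includes the binary digits of $x$.

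\begin{theorem}\label{thm:upper}(Proof in Supplemental Material)\\
Fix $m$. There is a constant $C$ such that, for $0<\epsilon<1/2$ and $\Lambda=\log(N/\epsilon)$, the state $\Psi_m$ is represented with fidelity at least $1-\epsilon$ by CACs, and by CNNs, with $3\times3$ kernels and each of the following sets of resources:

(a) stride one, depth at most $L$, and $\exp[C(1+N/L^2)\Lambda^3]$ parameters, for any $L\ge\Lambda^C$;

(b) stride one, depth $C\sqrt N+\Lambda^C$, and $\sqrt N\,\Lambda^C$ parameters;

(c) interleaved pooling layers, $\Lambda^C$ parameters, and $N\Lambda^C$ operations per amplitude.
\end{theorem}

The networks carry out the fast multipole method~\cite{fmm}, whose kinship with multiscale networks is known in numerical analysis~\cite{fan}. Pooling adds up multipole moments, and overlapping kernels evaluate the interactions between nearby blocks. The exact RBM representations of Refs.~\cite{glasser,clark} use at least of order $N^2$ parameters.

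\begin{corollary}\label{cor}
Let $\mathcal P(L)$ be the least number of parameters with which a stride-one network with $3\times3$ kernels and depth at most $L$ reaches fidelity $0.99$ with $\Psi_1$. For $L\ge\log^CN$,
\[
c\,\frac N{L^2}-C\ \le\ \log\mathcal P(L)\ \le\ C\Big(1+\frac N{L^2}\Big)\log^3N .
\]
\end{corollary}

The same area-law state thus costs $\exp(N^{2\kappa+o(1)})$ parameters at depth $N^{1/2-\kappa}$, for $0<\kappa<1/2$. It costs at most $N^{1/2+o(1)}$ parameters at depth $O(\sqrt N)$, and polylogarithmically many with pooling.

\emph{Depth in the Heisenberg antiferromagnet.--}
Variational calculations are judged by their energy, and a state of small fidelity can still have an excellent energy per site. Our last result bounds the energy directly. Let $H=\sum_{\langle xy\rangle}\mathbf S_x\cdot\mathbf S_y$ be the nearest-neighbor spin-$1/2$ antiferromagnet with $n$ even. Denote its ground state by $\psi_0$ and its ground energy by $E_0$.

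\begin{theorem}\label{thm:heis}(Proof in Supplemental Material)\\
There is an absolute constant $c>0$ with the following property. In any product basis, if $\phi\in\Net(\ell,r)$ and $r<c\,e^{cN/\ell^2}$, then
\[
\frac{\ex{\phi|H|\phi}-E_0}{N}\ \ge\ \frac c{\ell^3}
\qquad\text{and}\qquad
|\ex{\phi|\psi_0}|^2\le1-c .
\]
\end{theorem}

In the thermodynamic limit, a stride-one network with $e^{o(N)}$ channels therefore has an energy error of at least $c(LK)^{-3}$ per site, however it is trained. This corresponds to one spin wave of energy $1/\ell$ in each area $\ell^2$. The conjugate variables are now the magnetization and the direction of the N\'eel vector. The proof extends the infrared bounds of Refs.~\cite{dls,kls} from equilibrium states to all states of low energy, and uses the recent proof of N\'eel order in this model~\cite{chadha,hubbard}.

\emph{Discussion.--}
Ref.~\cite{levine} showed that depth lets a convolutional network carry more entanglement. We have shown that familiar ground states need depth for another reason: their correlations survive the measurement of a buffer, at every length scale. In a Hall state this happens although all ordinary correlations decay exponentially.

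The results also bear on the design of networks with pooling. Suppose that the output is determined by an intermediate feature map that has receptive field $\ell$ and holds $b$ bits in total. Summing over the values of the map puts the state in $\Net(\ell,2^b)$. For a Hall state, every such map must therefore hold $\Omega(N/\ell^2)-O(1)$ bits. The pyramid of Theorem~\ref{thm:upper}(c) achieves this up to logarithmic factors, at all scales at once.

Our constants are not optimized, and give no numerical estimates for small lattices. The lower bounds do not concern wave functions with explicit long-range ingredients, such as determinants or global attention. We have not shown that the exponent $3$ in Theorem~\ref{thm:heis} is attained. It also remains open whether chirality without a conserved charge enforces the trade-off of Theorem~\ref{thm:hall}.

\appendix
\section*{Supplemental Material}

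\section{A. Uncertainty Relations and the Number of Channels}

Both lower bounds use the same geometry. Take integers $w,\rho$ with $\ell\le w\le\rho/2$ and $n\ge24\rho$, and $k$ centers $o_j$ at mutual distance at least $12\rho$. Define the core, the buffer and the patch by
\[
\sA_j=\{|x-o_j|\le\rho\},\qquad
\sB_j=\{\rho<|x-o_j|\le\rho+w\},\qquad
\Omega_j=\{|x-o_j|\le5\rho\}.
\]
Let $\sA=\bigcup_j\sA_j$ and $\sB=\bigcup_j\sB_j$, and let $\sC$ be the remaining sites. Eq.~\eqref{eq:rank} holds for this partition. We call an operator \emph{admissible} for patch $j$ if it is supported in $\Omega_j$ and commutes with all diagonal operators on $\sB_j$. Spectral projectors are written $\ind[\cdot]$.

The first claim turns an approximately canonical pair into an uncertainty relation in operator norm. Its proof is a positive-commutator argument in the style of Putnam~\cite{putnam}.

\begin{claim}\label{cl:one}
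Let $X,Z$ be Hermitian and $Y=i[Z,X]$. Suppose that $\|Y\|\le y_1$ with $y_1\ge1$, and that $\|[X,Y]\|,\|[Z,Y]\|\le\delta^2$ with $0<\delta\le1$. For $\theta>0$ put
\[
\Gamma=Y\,\ind[|Z|\le\delta]\,Y,\qquad \Pi=\ind[\Gamma\ge\theta].
\]
Then, for all real $t$, all $V>0$ and all unit vectors $\psi$,
\begin{align}
\big\|\ind[|X-t|\le2V]\,\Pi\big\|^2&\le8y_1(1+4V^2)\,\delta/\theta,\label{eq:unc}\\
\|(\Gamma-Y^2)\psi\|&\le y_1^2\|Z\psi\|/\delta+y_1\delta.\label{eq:gamma}
\end{align}
\end{claim}

\emph{Proof.}
Shift $X$ so that $t=0$. Let $u=\arctan X$ and $u'=(1+X^2)^{-1}$, so that
\[
u=\frac12\int e^{-|p|}\,\frac{e^{ipX}-1}{ip}\,dp,\qquad u'=\frac12\int e^{-|p|}e^{ipX}dp .
\]
We have $i[Z,e^{ipX}]=ip\int_0^1e^{ip\tau X}Ye^{ip(1-\tau)X}d\tau$ and $\|[e^{ipX},Y]\|\le|p|\delta^2$. Hence $\|i[Z,u]-Yu'\|\le\delta^2$ and $\|[Y,u']\|\le\delta^2$. Since $\|u\|\le\pi/2$,
\[
\|i[Z,Yu]-Yu'Y\|\le4y_1\delta^2 .
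\]
A unit vector $v$ in the range of $\ind[|Z|\le\delta]$ obeys $|\ex{v|[Z,Yu]|v}|\le\pi y_1\delta$, and therefore $\ex{Yv|u'|Yv}\le8y_1\delta$. The projector $F=\ind[|X|\le2V]$ obeys $F\le(1+4V^2)u'$. Thus
\[
\|F\Gamma F\|=\big\|FY\ind[|Z|\le\delta]\big\|^2\le8y_1(1+4V^2)\delta ,
\]
and Eq.~\eqref{eq:unc} follows from $\Pi\le\Gamma/\theta$. Finally, $(Y^2-\Gamma)\psi=Y\ind[|Z|>\delta]Y\psi$ has norm at most $y_1\|ZY\psi\|/\delta$, and $\|ZY\psi\|\le y_1\|Z\psi\|+\delta^2$. This gives Eq.~\eqref{eq:gamma}.
\hfill$\square$

The second claim combines the patches. It needs no independence between them, and no bound on the individual terms of Eq.~\eqref{eq:net}.

\begin{claim}\label{cl:many}
Let $0<\alpha\le1$. For each patch, let $X_j$ be a real function of the spins in $\sA_j$, let $\hat X_j$ be a real function of $(\vb,\vc)$, and let $\Pi_j$ be an admissible projector with
\begin{equation}\label{eq:eta}
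\big\|\ind[|X_j-t|\le2V]\,\Pi_j\big\|^2\le(4e)^{-2/\alpha}\qquad\text{for all real }t.
\end{equation}
Put $\Pi_*=\ind[\sum_j\Pi_j\ge\alpha k]$. Let $\Ev$ project onto the configurations in which $|X_j-\hat X_j|>V$ for at most $\alpha k/4$ indices $j$. Then, for every unit vector $\psi$ and every unit vector $\phi$ obeying Eq.~\eqref{eq:rank},
\[
\sum_s|\phi(s)|\,|(\Ev\Pi_*\psi)(s)|\le\sqrt r\,e^{-k/2}.
\]
\end{claim}

\emph{Proof.}
Let $\tau_{\vb}(\va)$ be the diagonal entries of the orthogonal projector onto the column space of $\phi(\cdot,\vb,\cdot)$. Then
\[
\sum_{\va}\tau_{\vb}(\va)\le r,\qquad
|\phi(\va,\vb,\vc)|^2\le\tau_{\vb}(\va)\sum_{\va'}|\phi(\va',\vb,\vc)|^2 .
\]
Write $\psi'=\Pi_*\psi$. Apply the Cauchy--Schwarz inequality in $(\vb,\vc)$ and then in $\va$. The square of the sum in the claim is at most
\begin{equation}\label{eq:cs}
\sum_{\vb,\va'}\tau_{\vb}(\va')\sum_{\va,\vc}\Ev(\va',\vb,\vc)\,\Ev(\va,\vb,\vc)\,|\psi'(\va,\vb,\vc)|^2 .
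\end{equation}
When both indicators equal one, $|X_j(\va)-X_j(\va')|\le2V$ for at least $(1-\alpha/2)k$ indices. For fixed $\va'$, let $F$ project onto the configurations $\va$ with this property. The projector $\ind_{\vb}$ onto a buffer configuration commutes with $\Pi_*$. The inner sum in Eq.~\eqref{eq:cs} is therefore at most $\|F\Pi_*\|^2\|\ind_{\vb}\psi\|^2$.

For sets $I,I'$ of patches, define
\[
F_I=\prod_{j\in I}\ind[|X_j-X_j(\va')|\le2V],\qquad
\Pi_{I'}=\prod_{j\in I'}\Pi_j\prod_{j\notin I'}(1-\Pi_j).
\]
Then $F\le\sum_IF_I$ and $\Pi_*=\sum_{I'}\Pi_{I'}$, where $|I|\ge(1-\alpha/2)k$ and $|I'|\ge\alpha k$. Any two such sets share at least $\alpha k/2$ patches, and operators on different patches commute. Consequently
\[
\|F\Pi_*\|^2\le\sum_I\|\Pi_*F_I\Pi_*\|=\sum_I\|F_I\Pi_*F_I\|
\le\sum_{I,I'}\|F_I\Pi_{I'}\|^2\le4^k(4e)^{-k}=e^{-k}.
\]
Since $\sum_{\vb}\|\ind_{\vb}\psi\|^2=1$, expression~\eqref{eq:cs} is at most $re^{-k}$.
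\hfill$\square$

\section{B. Lower Bound for Quantum Hall States}

We first recall the quasi-adiabatic tools of Refs.~\cite{hm,bmns,bbdf}. There is a bounded, real, odd function $W(t)$, decaying faster than any power, with $\int W(t)e^{iEt}dt=1/(iE)$ for $|E|\ge\gamma$. Define
\[
\I(O)=\int W(t)\,e^{itH}Oe^{-itH}dt,\qquad Q(g)=\sum_xg(x)q_x .
\]
The current densities are $\Cur^a_x=i[h_x,\sum_y(y-x)_aq_y]$ for $a=1,2$, with displacements taken in $(-n/2,n/2]$. The Hall conductance, in units of $e^2/h$, is
\begin{equation}\label{eq:kubo}
\sigma=\frac1N\sum_x\sigma_x,\qquad
\sigma_x=2\pi i\sum_y\big\langle[\I(\Cur^1_x),\I(\Cur^2_y)]\big\rangle .
\end{equation}
For a unique ground state, inserting energy eigenstates gives the usual Kubo sum $(2\pi i/N)\sum_{m>0}(\Cur^1_{0m}\Cur^2_{m0}-\mathrm{c.c.})/(E_m-E_0)^2$ for the total currents.

We write $O=\Oo_x(a)$ if $O=\sum_{R\ge0}O_R$, where $O_R$ conserves charge, acts within distance $R$ of $x$, and has norm at most $C_p\,a(1+R)^{-p}$ for every $p$. The pieces of a Hermitian operator are taken Hermitian. Four rules will be used.

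(R1) $\I(\Oo_x(a))=\Oo_x(a)$.

(R2) If $|g(y)-g(x)|\le\lambda|y-x|$ for all $y$, then $[\Oo_x(a),Q(g)]=\Oo_x(a\lambda)$. If $g$ is also constant within distance $R$ of $x$, this commutator has norm $a\lambda\,O(R^{-\infty})$.

(R3) $\sum_y[\Oo_x(a),\Oo_y(b)]=\Oo_x(ab)$, and the terms with $|y-x|>R$ have total norm $ab\,O(R^{-\infty})$.

(R4) A sum of Hermitian operators $\Oo_x(a)$ over $x\in S$ has variance at most $C|S|a^2$ in $\psi$.

Rule (R1) is the standard consequence of the Lieb--Robinson bound, for spins~\cite{bmns} and for fermions~\cite{nsy}. Rule (R2) holds because charge conservation lets us subtract $g(x)$ from $g$. Rule (R3) holds because pieces with disjoint supports commute. For (R4), truncate the operators at $x$ and $y$ to radius $|x-y|/3$ and apply assumption (ii). In particular, the rules give $|\sigma_x|\le C$.

\emph{Proof} (of Theorem~\ref{thm:hall} of the main text).
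Set $w=\max\{\ell,w_0\}$ and $\rho=Mw$, with constant integers $M\ge2$ and $w_0$ to be chosen. In Steps 1--4, constants do not depend on $M$, and $o(1)$ refers to $w\to\infty$ at fixed $M$. If $n<24\rho$, then $N/\ell^2$ is bounded and the theorem holds by enlarging its constant $C$. We thus assume $n\ge24\rho$.

\emph{Step 1: choosing the patches.}
For each site $o$, average $\sigma_x$ over $|x-o|\le\rho-w$. These averages are bounded by $C$ and have mean $\sigma$. A constant fraction of them therefore have modulus at least $\sigma_0/2$. Choosing greedily among those sites gives $k\ge cN/\rho^2$ centers at mutual distance at least $12\rho$. In Steps 2--4 we fix one center and take it as the origin.

\emph{Step 2: the surroundings predict the dipole moment.}
For $a=1,2$ let
\[
g_a(x)=\frac{x_a}\rho\,\min\big\{1,\,(3-|x|/\rho)_+\big\},\qquad
d^a_x=\I\big(i[h_x,Q(g_a)]\big),\qquad D^a=\sum_xd^a_x .
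\]
The functions $g_a$ are bounded by $3$ and have Lipschitz constant at most $4/\rho$. Hence $d^a_x=\Oo_x(1/\rho)$, and the terms with $|x|>4\rho$ have total norm $o(1)$.

The definition of $W$ gives $(1-P)(Q(g_a)-D^a)P=0$. By (ii), $P(Q(g_a)-\ex{Q(g_a)})P$ has norm $O(N^{-3})$. Applying $\I(i[H,\cdot])$ to this operator gives $PD^aP$, whose norm is thus $O(N^{-2})$. Therefore
\begin{equation}\label{eq:dress}
\big\|\big(Q(g_a)-\ex{Q(g_a)}-D^a\big)\psi\big\|=O(N^{-2}).
\end{equation}
By (R4), $Q(g_2)$ has variance at most $C$. Put
\[
X=\sum_{|x|\le\rho}g_2(x)q_x,\qquad
\hat X=\ex{Q(g_2)}-\sum_{|x|>\rho}g_2(x)q_x .
\]
Chebyshev's inequality provides a constant $V$ with
\begin{equation}\label{eq:predict}
\big\langle\ind[|X-\hat X|>V]\big\rangle\le1/48 .
\end{equation}

\emph{Step 3: a conjugate variable with small variance.}
Truncate each $d^1_x$ with $|x|\le4\rho$ to its pieces of radius at most $w$. The total error is $O(w^{-\infty})$ at fixed $M$. Let $D_{\rm in}$, $D_{\rm mid}$ and $D_{\rm out}$ be the sums of the truncated operators over
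\[
|x|\le\rho-w,\qquad \rho-w<|x|\le\rho+2w,\qquad \rho+2w<|x|\le4\rho,
\]
respectively. Then $D_{\rm in}$ acts in the core, and $D_{\rm out}$ acts in the patch but outside both core and buffer. Define
\[
Z=Q(g_1)-D_{\rm in}-D_{\rm out}-\big\langle Q(g_1)-D_{\rm in}-D_{\rm out}\big\rangle .
\]
This operator is admissible, because $Q(g_1)$ is diagonal. By Eq.~\eqref{eq:dress}, $Z\psi$ differs from $(D_{\rm mid}-\ex{D_{\rm mid}})\psi$ by $o(1)$. As $D_{\rm mid}$ has $O(\rho w)$ terms, (R4) gives
\begin{equation}\label{eq:Zsmall}
\|Z\psi\|^2\le C/M+o(1).
\end{equation}

The commutator is
\[
Y=i[Z,X]=-i[D_{\rm in},Q(g_2)]=\sum_{|x|\le\rho-w}\Oo_x(\rho^{-2}).
\]
It acts in the core, so $[X,Y]=[Q(g_2),Y]$. Rules (R2)--(R4) give a constant $y_1\ge1$ with
\begin{equation}\label{eq:Y}
\|Y\|\le y_1,\qquad
\|[X,Y]\|+\|[Z,Y]\|+\|(Y-\ex Y)\psi\|\le C/\rho .
\end{equation}

To evaluate $\ex Y$, replace $Q(g_2)$ by $D^2$ using Eq.~\eqref{eq:dress}, and undo the truncation. Since $D_{\rm in}$ and $D^2$ have norm $O(\rho)$,
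\[
\ex Y=-i\sum_{|x|\le\rho-w}\sum_y\ex{[d^1_x,d^2_y]}+o(1).
\]
For $|y|\le3\rho/2$, the function $g_a$ is linear within distance $\rho/2$ of $y$. By (R2), $d^a_y=\rho^{-1}\I(\Cur^a_y)+O(\rho^{-\infty})$ in norm for these $y$. By (R3), the other values of $y$ contribute $O(\rho^{-\infty})$, both here and in Eq.~\eqref{eq:kubo}. We obtain
\[
\ex Y=-\frac1{2\pi\rho^2}\sum_{|x|\le\rho-w}\sigma_x+o(1).
\]
The sum has at least $\rho^2$ terms. By Step 1, $|\ex Y|\ge y_0:=\sigma_0/13$ once $w_0$ is large.

\emph{Step 4: fixing the constants.}
Let $\alpha=1/2$ and $\theta=y_0^2/2$. Choose $\delta\le1$ so small that the right side of Eq.~\eqref{eq:unc} is at most $(4e)^{-4}$ and $y_1\delta\le\theta/14$. For large $w_0$, Claim~\ref{cl:one} applies by Eq.~\eqref{eq:Y}. It yields an admissible projector $\Pi$ that satisfies Eq.~\eqref{eq:eta}. By Eqs.~\eqref{eq:gamma}, \eqref{eq:Zsmall} and \eqref{eq:Y},
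\[
\|(\Gamma-\ex Y^2)\psi\|\le\frac C{\delta\sqrt M}+\frac\theta{14}+o(1)\le\frac\theta7,
\]
where we take first $M$ and then $w_0$ large. On the range of $1-\Pi$ we have $|\Gamma-\ex Y^2|\ge\theta$. Hence
\begin{equation}\label{eq:Pilikely}
\ex{1-\Pi}\le1/48 .
\end{equation}

\emph{Step 5: concentration.}
Let $T_j$ denote either the family $1-\Pi_j$ or the family $\ind[|X_j-\hat X_j|>V]$. These projectors act on patches at mutual distance at least $\rho$. By Eqs.~\eqref{eq:predict} and \eqref{eq:Pilikely} and repeated use of (ii), a product of $m$ distinct ones has expectation at most $48^{-m}+Cm^2\rho^4e^{-\rho/\xi}$.

Apply Markov's inequality to the sum of all such products. For $m\le k/16$ we have $\binom km/\binom{\lceil k/8\rceil}m\le16^m$, and so
\[
\Big\langle\ind\Big[\sum_jT_j\ge k/8\Big]\Big\rangle\le3^{-m}+C\,16^mm^2\rho^4e^{-\rho/\xi}.
\]
With $m=\lfloor\min\{k/16,\rho/(8\xi)\}\rfloor$, the right side is at most $C(e^{-ck}+e^{-c\rho})$. Using this for both families gives
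\[
\|\psi-\Ev\Pi_*\psi\|\le\|(1-\Ev)\psi\|+\|(1-\Pi_*)\psi\|\le C(e^{-ck}+e^{-c\rho}).
\]
Claim~\ref{cl:many} now yields
\[
\sum_s|\phi(s)||\psi(s)|\le\sqrt r\,e^{-k/2}+C(e^{-ck}+e^{-c\rho}).
\]
Since $\ell\le\rho\le Mw_0\ell$ and $k\ge cN/\rho^2$, squaring proves the theorem.
\hfill$\square$

\section{C. Convolutional Networks for Laughlin States}

We first show that Theorem~\ref{thm:hall} applies to $\Psi_1$, using a Hamiltonian of the Kapit--Mueller type~\cite{km}.

\begin{claim}\label{cl:chern}
For all large $n$, $\Psi_1$ is a gapped Hall state, with constants independent of $n$.
\end{claim}

\emph{Proof.}
For $j$ modulo $N/2$, consider the lowest Landau level orbitals
\[
u_j(x)=\sum_{t\equiv j}\exp\Big[-\frac{2\pi}N\Big(t+\frac{nx_2}2\Big)^2+\frac{2\pi i\,tx_1}n\Big].
\]
Each is $e^{-\pi x_2^2/2}$ times an entire function of $z=z_x$. That function has period $1$ and is multiplied by $e^{(\pi-2\pi iz)N/2}$ under $z\to z+i$. Divide the Slater determinant of these entire functions by $\prod_{a<b}\vartheta(z_a-z_b)$. The quotient is entire by antisymmetry. Since $N/2$ is even, it has in each variable the same multipliers as $\vartheta(\sum_az_a)$. Entire functions with these multipliers form a one-dimensional space. The Slater determinant of the $u_j$ is therefore proportional to $\Psi_1$.

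Poisson summation gives the Gram matrix on the lattice,
\[
\frac1n\sum_x\overline{u_j(x)}\,u_{j'}(x)=\sum_{a,b\in\mathbb Z}e^{-\pi(a^2+b^2)}(U_{ab})_{jj'} .
\]
Here $U_{ab}$ is the shift $j\to j+na$ times a diagonal unitary, and $U_{00}=1$. The coefficients with $(a,b)\ne(0,0)$ sum to less than $0.2$. Hence $G=n^{-1}\sum_ju_ju_j^\dagger$ has rank $N/2$, and its non-zero eigenvalues lie in $[0.8,1.2]$. It follows that $\Psi_1$ is the unique ground state of
\[
H=\sum_{x,y}\big(0.4\,\delta_{xy}-G_{xy}\big)c_x^\dagger c_y ,
\]
with gap at least $0.4$. A second Poisson summation gives
\[
G_{xy}=\frac12\sum_{y'\in y+n\mathbb Z^2}\exp\Big[-\frac\pi4\|x-y'\|_2^2-\frac{i\pi}2(x_2+y'_2)(x_1-y'_1)\Big].
\]
Thus $H$ is the periodic version of a fixed gapped model on $\mathbb Z^2$, with Gaussian hopping and magnetic translation symmetry at flux $\pi$ per plaquette. At this flux and half filling, the Chern number is odd~\cite{daz}. Up to exponentially small terms from hopping around the torus, Eq.~\eqref{eq:kubo} is a Riemann sum for the Berry curvature integral that equals this number~\cite{tknn}. So $|\sigma|\ge1/2$ for large $n$.
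\hfill$\square$

\emph{Proof} (of Theorem~\ref{thm:upper} of the main text).

\emph{Step 1: multipole expansion.}
For $t=1,2,4,\dots,n$, divide the torus into dyadic blocks of side $t$. Call two blocks of equal size \emph{near} if their distance on the torus of blocks is at most $2$. Parents of near blocks are near. Each pair of distinct sites is therefore either near at $t=1$, or lies in exactly one pair of blocks $I<I'$ that are not near but have near parents. Such blocks are at block distance at most $5$.

Identify sites with Gaussian integers, and let $o,o'$ be the lower left corners of such blocks $I,I'$. The point $o-o'$ is at distance at least $3t$ from $n(\mathbb Z+i\mathbb Z)$. Hence $\zeta\mapsto\log\vartheta((o-o'+\zeta)/n)$ has an analytic branch on the disc of radius $3t$. Its real part is $O(\log N)$ in modulus on the disc of radius $5t/2$. By the Borel--Carath\'eodory inequality, a suitable branch is $O(\log N)$ on the disc of radius $2t$.

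For $x\in I$ and $y\in I'$, the argument $\zeta=(x-o)-(y-o')$ lies in the disc of radius $\sqrt2\,t$. There, a Taylor polynomial of degree $p=O(\Lambda)$ has error at most $\epsilon/(8mN^2)$. After this replacement, $\sum_{x\in I,y\in I'}s_xs_y\log\vartheta(z_x-z_y)$ becomes a bilinear form in the moments
\[
\mu_{I,a}=\sum_{x\in I}s_x(x_1+ix_2)^a,\qquad 0\le a\le p,
\]
of the two blocks. The choice of branch disappears upon exponentiation. The list $\mu_I$ consists of Gaussian integers with $O(\Lambda^3)$ bits in total. The list of a block is the sum of the lists of its four children.

Assign each bilinear form to the first of its two blocks. Assign the near pairs of sites and the one-body factors to blocks of side one. We obtain
\begin{equation}\label{eq:fmm}
\tilde\Psi(s)=\ind\Big[\sum_xs_x=\frac N2\Big]\exp\Big(v_*+\sum_Iv_I\Big),
\end{equation}
where $I$ runs over blocks of all sizes. The term $v_I$ depends on the size and position of $I$, and on the moments of the $11\times11$ blocks around it. The indicator and $v_*=m\log\vartheta(\sum_xs_xz_x)$ depend on the moments of the whole torus. If this last theta factor vanishes, which is an integer test, we set $\tilde\Psi(s)=0$.

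Round each term to accuracy $\epsilon/(16N)$. The theta series converges at a Gaussian rate, large arguments are reduced by quasi-periodicity, and all arguments used are at distance at least $1/n$ from the zeros. The Taylor coefficients and the rounded terms are therefore computable by Boolean circuits of size $\Lambda^{O(1)}$. There are at most $2N$ terms. So $\tilde\Psi(s)$ equals the right side of Eq.~\eqref{eq:laughlin} times $e^{\eta(s)}$, with $|\eta(s)|\le\epsilon/4$. Its fidelity with $\Psi_m$ exceeds $1-\epsilon$.

\emph{Step 2: from circuits to layers.}
Both kinds of layer in Eq.~\eqref{eq:layer} can keep a bit in place or shift it by one position. In a CAC, one uses a constant channel, obtained by summing the one-hot inputs, at all other kernel positions. Negation is affine. The conjunction of bits $a,b$ is $\mathrm{ReLU}(a+b-1)$ in a CNN. In a CAC it is $ab$, obtained by shifting a copy of $b$ and multiplying in the next layer. A Boolean circuit can thus be run at all positions with shared weights, with proportional depth and polynomially many parameters.

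A fixed-point number is a linear combination $v=\sum_a\lambda_ab_a$ of its bits. The exponential output of a CNN gives $e^v$ directly, and a CAC computes it as $\prod_a[1+(e^{\lambda_a}-1)b_a]$. A CAC multiplies by indicators exactly. A CNN replaces a vanishing indicator by an arbitrarily small factor, which changes the fidelity arbitrarily little.

\emph{Step 3: the three networks.}
For (c), keep one pixel per block. It stores the position of the block, its moments, and the sum of the terms $v_I$ of its proper sub-blocks. At each scale, five convolutions collect the neighboring moments, and a circuit adds the term of the block itself. A pooling layer then places the data of four children side by side, and a circuit adds them. There are $1+\log_2n$ scales, each with $\Lambda^{O(1)}$ parameters, and $O(N)$ blocks in total. The last pixel outputs Eq.~\eqref{eq:fmm}.

For (b), run the same computation at stride one, storing the data of each block at its corner. Moving data at scale $t$ takes $O(t)$ layers, so the total depth is $O(n)+\Lambda^{O(1)}$. The width is $\Lambda^{O(1)}$. One position outputs $\tilde\Psi$, and all others output $1$.

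For (a), stop this computation at a scale $t$ comparable to $\min\{L,n\}$, chosen so that it uses at most $L/2$ layers. Each of the $N/t^2$ blocks then holds its list $\mu_I$ and the sum $\bar v_I$ over its proper sub-blocks. All remaining factors in Eq.~\eqref{eq:fmm} form a function $\Phi$ of these lists. Therefore
\[
\tilde\Psi(s)=\sum_{\nu}\Phi(\nu)\prod_{I\text{ of side }t}e^{\bar v_I}\,\ind[\mu_I=\nu_I],
\]
where $\nu=(\nu_I)$ runs over $r\le\exp O(\Lambda^3N/t^2)$ possibilities. Use one final channel for each $\nu$, with output weight $\Phi(\nu)$. The channel outputs the displayed factor at block corners and $1$ elsewhere. Looking up $\nu_I$ from the position and testing equality takes size $(N\Lambda)^{O(1)}$ and depth $\Lambda^{O(1)}$. The network thus has depth at most $L$ and $(rN\Lambda)^{O(1)}$ parameters.
\hfill$\square$

Corollary~\ref{cor} follows from Theorem~\ref{thm:upper}(a), Claim~\ref{cl:chern} and Theorem~\ref{thm:hall}, since a network with $r$ final channels has at least $r$ parameters.

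\section{D. Lower Bound for the Heisenberg Antiferromagnet}

Let $\varepsilon_x=(-1)^{x_1+x_2}$. For real functions on the torus, define
\[
T^{(a)}(f)=\sum_x\varepsilon_xf_xS^{(a)}_x,\qquad
\Dir(h)=\sum_{\langle xy\rangle}(h_x-h_y)^2,\qquad (f,h)=\sum_xf_xh_x .
\]
Write $\Dir_\Omega$ for the sum over bonds inside a region $\Omega$, and $u_R$ for the uniform probability distribution on $\{0,\dots,R-1\}^2$. We use two known results.

\emph{Gaussian domination}~\cite{dls,kls}. For every real $h$ and every spin component $a$,
\[
\sum_{\langle xy\rangle}\big(\varepsilon_xS^{(a)}_x-\varepsilon_yS^{(a)}_y\big)(h_x-h_y)\le H-E_0+\tfrac12\Dir(h)
\]
as operators. Suppose that $(f,h)^2\le\chi\Dir(h)$ for all $h$. Then $f$ sums to zero, so it is minus the lattice Laplacian of some $h$. For this $h$ we have $\Dir(h)=(f,h)\le\chi$, and hence
\begin{equation}\label{eq:gd}
T^{(a)}(f)\le H-E_0+\chi/2 .
\end{equation}

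\emph{N\'eel order.} Every translation-invariant state $\omega$ on $\mathbb Z^2$ that minimizes the energy density obeys
\begin{equation}\label{eq:neel}
\lim_{R\to\infty}\sum_a\omega\big(T^{(a)}(u_R)^2\big)>0 .
\end{equation}
N\'eel order for spin $1/2$ is the theorem of Chadha \emph{et al.}~\cite{chadha}. That it applies to every energy-minimizing state is shown in Sec.~23 of Ref.~\cite{hubbard}. The states there are averaged over spin rotations, lattice symmetries and time reversal, which leaves Eq.~\eqref{eq:neel} unchanged.

The next claim is an infrared bound for arbitrary states of low energy. We obtain it by measuring a collective spin weakly, and applying Eq.~\eqref{eq:gd} with a field that depends on the outcome.

\begin{claim}\label{cl:ir}
Let $f,f'$ be supported in a square $\Omega$. Suppose that $(f,h)^2\le\chi\Dir_\Omega(h)$ for all $h$, and that $\Dir(\varepsilon f')\le d$. Take $k$ disjoint translates of $\Omega$, and let $T_j,T'_j$ be the operators $T^{(a)}$ of the translated functions, for a fixed $a$. Denote the average over $j$ by a bar. If a state has $\ex H-E_0\le ke_*$, then for all $\lambda,\Delta>0$
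\begin{equation}\label{eq:cross}
\overline{\ex{TT'}}\le\frac1\lambda\Big(e_*+\frac d{\Delta^2}\Big)+\frac{\lambda\chi}2\Big(\overline{\ex{T'^2}}+\Delta^2\Big).
\end{equation}
In particular, for $f=f'$,
\begin{equation}\label{eq:diag}
\overline{\ex{T^2}}\le2\chi e_*+3\sqrt{\chi d}.
\end{equation}
\end{claim}

\emph{Proof.}
Let $\psi$ be the state. For $t\in\mathbb R^k$ define
\[
\mathcal M_t=\prod_j(2\pi\Delta^2)^{-1/4}\exp\big[-(T'_j-t_j)^2/4\Delta^2\big],
\]
so that $\int\mathcal M_t^2\,dt=1$. Let $f_j$ be the translates of $f$. Since the squares are disjoint, the function $\lambda\sum_jt_jf_j$ satisfies the hypothesis of Eq.~\eqref{eq:gd} with constant $\lambda^2\chi\sum_jt_j^2$. Evaluate that inequality in the vector $\mathcal M_t\psi$, and integrate over $t$. All $T_j$ and $T'_j$ commute, so the result is
\[
\lambda\sum_j\ex{T_jT'_j}\le\int\ex{\mathcal M_tH\mathcal M_t}\,dt-E_0+\frac{\lambda^2\chi}2\sum_j\big(\ex{T_j'^2}+\Delta^2\big).
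\]
The map $O\mapsto\int\mathcal M_tO\mathcal M_t\,dt$ is the average of conjugation by $\exp(i\sum_j\beta_jT'_j)$, over independent centered Gaussians $\beta_j$ of variance $1/4\Delta^2$. Such a conjugation rotates every spin about the $a$ axis. On averaging, the transverse part of a bond, which has norm $1/2$, is multiplied by the mean cosine of the relative angle. The variances of the relative angles sum to at most $kd/4\Delta^2$. The energy therefore rises by at most $kd/\Delta^2$, which proves Eq.~\eqref{eq:cross}. For Eq.~\eqref{eq:diag}, take $\lambda=1/\chi$ and $\Delta^2=\sqrt{\chi d}$.
\hfill$\square$

\emph{Proof} (of Theorem~\ref{thm:heis} of the main text).
Let $w=\max\{\ell,w_0\}$, let $w_i=2^{i+2}w$ for $1\le i\le J$, and let $\rho=4w_J$. The constant integers $J$ and $w_0$ are chosen in Step 4. Until then, no constant depends on them. If $n<24\rho$, then $N/\ell^2$ is bounded, and the hypothesis on $r$ cannot hold when $c$ is small. So assume $n\ge24\rho$, and let $\psi$ be any unit vector with
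\begin{equation}\label{eq:low}
\ex H-E_0\le N/\rho^3 .
\end{equation}
We will show that every network state close to $\psi$ has exponentially many channels. The centers form a square grid of spacing $12\rho$ with $k=\lfloor n/12\rho\rfloor^2$ points, whose position is chosen in Step 3. For every position, Claim~\ref{cl:ir} applies with $e_*=C/\rho$. Coordinates below are relative to a center.

\emph{Step 1: the exterior predicts the magnetization.}
Tile the lattice by horizontal dominoes. Define $g_0$ and $g_1$ by evaluating
\[
\min\big\{1,(3-|x|/\rho)_+\big\}
\qquad\text{and}\qquad
\min\Big\{1,\big(3-\big||x|-\rho\big|/w\big)_+\Big\},
\]
respectively, at the left site of the domino containing $x$. Then $g=g_0-g_1$ vanishes on the buffer, and equals one for $|x|\le\rho-4w$.

Both functions are constant on dominoes, so $(\varepsilon g_b,h)^2\le(g_b,g_b)\Dir_\Omega(h)$ for $b=0,1$. In Eq.~\eqref{eq:diag} we may thus take $(\chi,d)=(C\rho^2,C)$ for $f=\varepsilon g_0$, and $(\chi,d)=(C\rho w,C\rho/w)$ for $f=\varepsilon g_1$. Both bounds are $O(\rho)$. Setting
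\[
X=\rho^{-1/2}\sum_{|x|\le\rho}g_xS^{(3)}_x,\qquad
\hat X=-\rho^{-1/2}\sum_{|x|>\rho}g_xS^{(3)}_x,
\]
we obtain
\begin{equation}\label{eq:HX}
\overline{\ex{(X-\hat X)^2}}\le C .
\end{equation}

\emph{Step 2: a conjugate variable with small variance.}
Let $p_i$ be the uniform probability distribution on the strip
\[
\{x:\ w_i\le\rho-x_1<2w_i,\ \ |x_2|\le\rho/2\}.
\]
The strip lies in the part of the core where $g=1$. Its translate by $(3w_i,0)$ lies in the patch, beyond the buffer. Let $f_i$ be $p_i$ minus this translate of $p_i$.

Write $(f_i,h)$ as a sum of differences along horizontal bonds. At most $4w_i(\rho+1)$ bonds occur, each with a coefficient of modulus at most $1/(\rho+1)$. Also, $\Dir(\varepsilon f_i)\le8(f_i,f_i)$. We may therefore take
\[
\chi_i=4w_i/\rho,\qquad d_i=16/(\rho w_i).
\]
Eq.~\eqref{eq:diag} gives $\overline{\ex{T^{(a)}(f_i)^2}}\le C/\rho$. For $i<i'$, use Eq.~\eqref{eq:cross} with $f=f_i$, $f'=f_{i'}$, $\Delta^2=1/\rho$ and $\lambda=\rho/\sqrt{w_iw_{i'}}$. It gives
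\[
\overline{\ex{T^{(a)}(f_i)\,T^{(a)}(f_{i'})}}\le\frac C{\lambda w_{i'}}+\frac{C\lambda w_i}{\rho^2}\le\frac C\rho\,2^{-(i'-i)/2}.
\]
Summing over $i$ and $i'$, we find that
\begin{equation}\label{eq:HZ}
Z=\frac{\sqrt\rho}J\sum_{i=1}^JT^{(2)}(f_i)
\qquad\text{obeys}\qquad
\overline{\ex{Z^2}}\le\frac CJ .
\end{equation}
Let $p=J^{-1}\sum_ip_i$. This is a probability distribution with $(p,p)\le1/(\rho w)$. The spin commutation relations give
\begin{equation}\label{eq:HY}
Y=i[Z,X]=-T^{(1)}(p),\qquad \|Y\|\le1,\qquad \|[X,Y]\|,\ \|[Z,Y]\|\le\rho^{-1/2}.
\end{equation}

\emph{Step 3: low energy forces local order.}
For a function $f$, let $\|f\|_\psi^2$ be the average of $\sum_a\ex{T^{(a)}(f)^2}$ over all $N$ translates of $f$. This defines a seminorm. Suppose that $f$ sums to zero and is supported in a square of side $R\le3\rho$. The discrete Poincar\'e inequality allows $\chi=CR^2(f,f)$, and we may take $d=8(f,f)$. Apply Eq.~\eqref{eq:diag} to a grid of $\lfloor n/R\rfloor^2$ translates, for which $e_*=4R^2/\rho^3\le C/R$. Averaging over the position of the grid gives
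\[
\|f\|_\psi^2\le CR\,(f,f).
\]
Given $R\le\rho$, apply this bound to $u_R-u_{2R}$, to $u_{2R}-u_{4R}$, and so on up to a side $R'\in(\rho/2,\rho]$. Apply it also to $u_{R'}-p$. The triangle inequality yields
\begin{equation}\label{eq:chain}
\|u_R-p\|_\psi\le C\big(R^{-1/2}+w^{-1/2}\big).
\end{equation}

It follows that there is an absolute constant $\mu>0$ such that $\|p\|_\psi^2\ge\mu$ whenever $w$ exceeds an absolute constant. Otherwise, there would be a sequence of systems and states obeying Eq.~\eqref{eq:low}, with $w\to\infty$ and $\|p\|_\psi\to0$. Average these states over translations, and pass to a subsequence along which all local expectations converge. The limit $\omega$ is translation invariant and minimizes the energy density. By Eq.~\eqref{eq:chain}, it satisfies $\sum_a\omega(T^{(a)}(u_R)^2)\le C/R$ for all $R$. This contradicts Eq.~\eqref{eq:neel}.

Steps 1 and 2 hold for every cyclic labeling of the spin axes and every position of the grid. We choose these so that
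\begin{equation}\label{eq:order}
\overline{\ex{Y^2}}\ge\mu/3 .
\end{equation}

\emph{Step 4: conclusion.}
Put $\alpha=\mu/16$ and $\theta=\mu/8$. By Eq.~\eqref{eq:HX} and Markov's inequality, $\ex{1-\Ev}\le4C/(\alpha V^2)$. Choose $V$ so that $\|(1-\Ev)\psi\|\le\alpha/2$. Next, with $y_1=1$, choose $\delta\le\mu/24$ so small that the right side of Eq.~\eqref{eq:unc} is at most $(4e)^{-2/\alpha}$. Then choose $J$ so that the bound in Eq.~\eqref{eq:HZ} is at most $(\mu\delta/24)^2$. Finally, choose $w_0$ large enough for Step 3 and for $\rho^{-1/2}\le\delta^2$.

By Eq.~\eqref{eq:HY}, Claim~\ref{cl:one} provides projectors $\Pi_j$ that satisfy Eq.~\eqref{eq:eta}. Eqs.~\eqref{eq:gamma}, \eqref{eq:HZ} and \eqref{eq:order} give $\overline{\ex\Gamma}\ge\mu/4$. Since $\Gamma_j\le\theta+\Pi_j$, we have $\overline{\ex\Pi}\ge2\alpha$, and hence $\ex{\Pi_*}\ge\alpha$. Therefore
\[
|\ex{\psi|\Ev\Pi_*\psi}|\ge\ex{\Pi_*}-\|(1-\Ev)\psi\|\ge\alpha/2 .
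\]

Now let $\phi\in\Net(\ell,r)$ in any product basis, with $\|\phi-\psi\|\le\alpha/4$. Change to the $S^{(3)}$ basis on $\sA$ and $\sC$, and keep the basis of the network on $\sB$. This preserves Eq.~\eqref{eq:rank}. The operators $X_j,\hat X_j,Z_j,\Pi_j$ all act trivially on $\sB$, so Claim~\ref{cl:many} applies. It gives
\[
\alpha/4\le|\ex{\phi|\Ev\Pi_*\psi}|\le\sqrt r\,e^{-k/2},
\qquad\text{that is,}\qquad r\ge\alpha^2e^k/16 .
\]

With $J$ and $w_0$ fixed, we have $\rho=O(\ell)$ and $k=\Omega(N/\ell^2)$. For small enough $c$, a network state with $r<ce^{cN/\ell^2}$ is thus at distance more than $\alpha/4$ from every unit vector obeying Eq.~\eqref{eq:low}. In particular, it violates Eq.~\eqref{eq:low} itself, which is the energy bound. Taking $\psi$ to be $\psi_0$ with an arbitrary phase gives $|\ex{\phi|\psi_0}|\le1-\alpha^2/32$, which is the fidelity bound.
\hfill$\square$

Eq.~\eqref{eq:neel} was used only in Step 3. By convexity, $\|p\|_\psi^2$ is at least the mean square staggered magnetization per site of $\psi$. For network states in which that order parameter is bounded below by a positive constant, the energy bound therefore rests on Gaussian domination alone.

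\begin{thebibliography}{99}
\bibitem{eisert} J. Eisert, M. Cramer, and M. B. Plenio, Rev. Mod. Phys. \textbf{82}, 277 (2010).
\bibitem{carleo} G. Carleo and M. Troyer, Science \textbf{355}, 602 (2017).
\bibitem{choo} K. Choo, T. Neupert, and G. Carleo, Phys. Rev. B \textbf{100}, 125124 (2019).
\bibitem{naqs} O. Sharir, Y. Levine, N. Wies, G. Carleo, and A. Shashua, Phys. Rev. Lett. \textbf{124}, 020503 (2020).
\bibitem{chen} A. Chen and M. Heyl, Nat. Phys. \textbf{20}, 1476 (2024).
\bibitem{levine} Y. Levine, O. Sharir, N. Cohen, and A. Shashua, \emph{Quantum entanglement in deep learning architectures}, Phys. Rev. Lett. \textbf{122}, 065301 (2019).
\bibitem{ntc} O. Sharir, A. Shashua, and G. Carleo, Phys. Rev. B \textbf{106}, 205136 (2022).
\bibitem{paul} N. Paul, \emph{Bound on entanglement in neural quantum states}, arXiv:2510.11797.
\bibitem{wang} T. Wang, \emph{Expressibility of neural quantum states: a Walsh-complexity perspective}, arXiv:2604.03294.
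\bibitem{lu} Y. Lu, S. Bharadwaj, D. Rathore, and D. Luo, \emph{Information-theoretic scaling laws of neural quantum states}, arXiv:2603.23468.
\bibitem{cohen} N. Cohen, O. Sharir, and A. Shashua, \emph{On the expressive power of deep learning: a tensor analysis}, COLT (2016).
\bibitem{gao} X. Gao and L.-M. Duan, Nat. Commun. \textbf{8}, 662 (2017).
\bibitem{yang} T.-H. Yang, M. Soleimanifar, T. Bergamaschi, and J. Preskill, \emph{When can classical neural networks represent quantum states?}, arXiv:2410.23152.
\bibitem{cheng} Z. Cheng, R. Wen, S. Gopalakrishnan, R. Vasseur, and A. C. Potter, \emph{Universal structure of measurement-induced information in many-body ground states}, arXiv:2312.11615.
\bibitem{glasser} I. Glasser, N. Pancotti, M. August, I. D. Rodriguez, and J. I. Cirac, Phys. Rev. X \textbf{8}, 011006 (2018).
\bibitem{clark} S. R. Clark, J. Phys. A \textbf{51}, 135301 (2018).
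\bibitem{sbs} \emph{Beyond bond dimension: neural backflow string-bond states for chiral topological order}, arXiv:2612.20421.
\bibitem{qft} \emph{Neural wavefunctions in quantum field theory II: spontaneous symmetry breaking}, arXiv:2612.17273.
\bibitem{hk} M. B. Hastings and T. Koma, Commun. Math. Phys. \textbf{265}, 781 (2006).
\bibitem{reid} M. D. Reid, Phys. Rev. A \textbf{40}, 913 (1989).
\bibitem{duan} L.-M. Duan, G. Giedke, J. I. Cirac, and P. Zoller, Phys. Rev. Lett. \textbf{84}, 2722 (2000).
\bibitem{onishi} Y. Onishi and L. Fu, Phys. Rev. Lett. \textbf{133}, 206602 (2024).
\bibitem{hr} F. D. M. Haldane and E. H. Rezayi, Phys. Rev. B \textbf{31}, 2529 (1985).
\bibitem{kl} V. Kalmeyer and R. B. Laughlin, Phys. Rev. Lett. \textbf{59}, 2095 (1987).
\bibitem{fmm} L. Greengard and V. Rokhlin, J. Comput. Phys. \textbf{73}, 325 (1987).
\bibitem{fan} Y. Fan, L. Lin, L. Ying, and L. Zepeda-N\'u\~nez, Multiscale Model. Simul. \textbf{17}, 1189 (2019).
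\bibitem{dls} F. J. Dyson, E. H. Lieb, and B. Simon, J. Stat. Phys. \textbf{18}, 335 (1978).
\bibitem{kls} T. Kennedy, E. H. Lieb, and B. S. Shastry, J. Stat. Phys. \textbf{53}, 1019 (1988).
\bibitem{chadha} N. Chadha, T. Wang, P. A. Nosov, M. G. Scheer, and E. Khalaf, \emph{Establishing N\'eel order in the square-lattice antiferromagnetic Heisenberg model: a bootstrap proof}, arXiv:2611.03241.
\bibitem{hubbard} \emph{N\'eel order at strong coupling in the half-filled Hubbard model}, arXiv:2612.23527.
\bibitem{putnam} C. R. Putnam, \emph{Commutation Properties of Hilbert Space Operators and Related Topics} (Springer, 1967).
\bibitem{hm} M. B. Hastings and S. Michalakis, Commun. Math. Phys. \textbf{334}, 433 (2015).
\bibitem{bmns} S. Bachmann, S. Michalakis, B. Nachtergaele, and R. Sims, Commun. Math. Phys. \textbf{309}, 835 (2012).
\bibitem{bbdf} S. Bachmann, A. Bols, W. De Roeck, and M. Fraas, Commun. Math. Phys. \textbf{375}, 1249 (2020).
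\bibitem{nsy} B. Nachtergaele, R. Sims, and A. Young, Contemp. Math. \textbf{717}, 93 (2018).
\bibitem{km} E. Kapit and E. Mueller, Phys. Rev. Lett. \textbf{105}, 215303 (2010).
\bibitem{daz} I. Dana, Y. Avron, and J. Zak, J. Phys. C \textbf{18}, L679 (1985).
\bibitem{tknn} D. J. Thouless, M. Kohmoto, M. P. Nightingale, and M. den Nijs, Phys. Rev. Lett. \textbf{49}, 405 (1982).
\end{thebibliography}

\end{document}
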